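\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\round}{round}
\newcommand{\Sg}{\mathbb{S}_+^n(\gamma)}

\title{\LARGE \bf A Short Proof of a Corrected Error Bound for Point-Based\\ Value Iteration in Linear-Gaussian Sensor Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted sensor selection for a Kalman filter can be solved approximately by value iteration on a mesh of covariance matrices of bounded trace. Hibbard, Tuggle and Tanaka state that the error is at most $2\epsilon n^2/(1-\beta)^2$, for resolution $\epsilon$, dimension $n$ and discount factor $\beta$. We show that this statement is false, and prove a corrected one by a single induction. For positive definite process noise and a feasible mesh problem, the computed value exceeds the optimum under a slightly smaller trace bound by $O(\epsilon/(1-\beta))$, with an explicit system-dependent constant. Stability is not needed. We recover the original constant when the trace bound is slack and the Riccati map does not expand trace differences. Counterexamples show that neither of these two conditions can simply be omitted.
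\end{abstract}

\section{Introduction}

We study the error made when the covariance of a Kalman filter is rounded to a mesh at every step of a sensor selection problem. Hibbard, Tuggle and Tanaka \cite{htt} proposed this form of point-based value iteration. Their main result, \cite[Thm.~1]{htt}, asserts that for a Schur stable system satisfying a feasibility assumption, the mesh iterates $\bar J_k$ and the optimal value function $J^*$ obey
\begin{equation}\label{eq:claim}
\limsup_{k\to\infty}\|J^*-\bar J_k\|_\infty\le \frac{2\epsilon n^2}{(1-\beta)^2}.
\end{equation}
Their argument introduces a third Bellman operator, compares three sequences of iterates, and bounds the slope of one of them by applying the matrix inversion lemma twice.

The assertion cannot be proved as it stands, because it is false. The slope estimate rests on \cite[Lem.~3]{htt}, whose proof twice treats a bound on the eigenvalues of a nonsymmetric matrix as a bound on its norm. Separately, rounding can push a feasible covariance across the trace bound. Each issue leads to a counterexample (Section~\ref{sec:examples}). We therefore prove a corrected theorem.

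The closest earlier error bounds concern the pruning of search trees. Vitus et al.\ \cite{vitus} follow an additive perturbation through the Riccati recursion by using concavity and showing that a directional derivative decays geometrically; see also \cite[Prop.~1]{zhao}. Atanasov et al.\ \cite[Thm.~3]{atanasov} use this method for a log-determinant cost. Like ours, these bounds involve the peak covariance and a lower bound on the process noise.

Our proof absorbs each rounding error into the process noise of the next step. The rounded and exact covariances then satisfy one inequality that does not deteriorate with time (Lemma~\ref{lem:compare}), and the theorem follows by taking traces and summing. No auxiliary Bellman operator, inversion lemma, derivative or decay estimate is needed.

The ingredients are known. The Riccati map is order preserving and subhomogeneous, properties familiar from its study in Thompson's metric \cite{gaubert}, \cite[Sec.~6]{lins}. Multiplicative comparison with a Riccati solution is used for ensemble filters in \cite{majda}. Charging errors to a fixed fraction of the stage cost is the idea of relaxed dynamic programming \cite{lincoln}, and here the process noise plays the role of that cost. The problem, the algorithm and the rounding estimate of Lemma~\ref{lem:round} are from \cite{htt}. We prove everything we use except Banach's fixed point theorem and elementary matrix facts.

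\subsection*{Notation}
We write $\preceq$ for the semidefinite order and $\Sg$ for the $n\times n$ matrices $P\succeq0$ with $\Tr(P)\le\gamma$, where $\gamma>0$. The norm $\|\cdot\|_\infty$ is the supremum over $\Sg$. Statement numbers in \cite{htt} refer to the arXiv version.

\section{Problem formulation}

The process is $x_{t+1}=Ax_t+w_t$ with $w_t\sim\mathcal N(0,W)$. A subset $S$ of $m$ sensors has measurement matrix $C_S$ and noise covariance $V_S\succ0$. Put $N_S=C_S^\top V_S^{-1}C_S\succeq0$, with $N_\emptyset=0$. Selecting $S$ updates the error covariance $P$ to
\[
f(P,S)=\big((APA^\top+W)^{-1}+N_S\big)^{-1}.
\]
Throughout, $W\succ0$, as this formula requires at $P=0$. The matrix $A$ is arbitrary. We set
\begin{equation}\label{eq:kappa}
\kappa=\|W^{-1/2}A\|_2^2,\quad\text{so that}\quad AA^\top\preceq\kappa W.
\end{equation}
Inversion reverses the order of positive definite matrices, so $f(\cdot,S)$ is order preserving.

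The stage cost is $c(P,S)=\Tr(P)+g(S)$ with $g\ge0$, and $0\le\beta<1$. Subsets with $g(S)=\infty$ are discarded. A \emph{schedule} is a sequence $\sigma=(S_0,S_1,\ldots)$. Its \emph{exact trajectory} from $P_0=P$ and its cost are
\[
P_{t+1}=f(P_t,S_t),\qquad J^\sigma(P)=\sum_{t\ge0}\beta^tc(P_t,S_t).
\]
For $P\in\Sg$ and $r\ge0$, let
\[
J_r^*(P)=\inf\{J^\sigma(P):\Tr(P_t)\le r\text{ for all }t\ge1\},
\]
with $\inf\emptyset=\infty$. The goal is to approximate $J^*:=J^*_\gamma$.

\section{Exact and approximate value iteration}

\subsection{Mesh and Bellman operators}
Fix $\epsilon>0$. The mesh is the finite set $\mathbb M(\gamma)=\Sg\cap\epsilon\mathbb Z^{n\times n}$, and the quantizer is
\[
\Theta(P)=\epsilon\round(P/\epsilon)+\epsilon nI.
\]
Rounding is entrywise to the nearest integer, with a fixed rule for ties. The exact and modified Bellman operators are
\begin{align*}
(TJ)(P)&=\min\nolimits_S\{c(P,S)+\beta J(f(P,S))\},\\
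(\bar TJ)(P)&=\min\nolimits_S\{c(P,S)+\beta J(\Theta(f(P,S)))\}.
\end{align*}
As in \cite{htt}, the trace bound is a hard constraint. Each minimum thus runs over those $S$ for which the argument of $J$ lies in $\Sg$. We assume that $\bar T$ is well defined.

\begin{assumption}\label{as:feasible}
For every $P\in\Sg$, some $S$ satisfies $\Tr(\Theta(f(P,S)))\le\gamma$.
\end{assumption}

Assumption~2 of \cite{htt} asks instead for an $S$ with
\begin{equation}\label{eq:literal}
f(P,S)+2\epsilon nI\in\mathbb M(\gamma).
\end{equation}
Taken literally this forces $A=0$ (see the Appendix), so the intended condition is presumably
\begin{equation}\label{eq:intended}
f(P,S)+2\epsilon nI\in\Sg.
\end{equation}
Either version implies Assumption~\ref{as:feasible}, by Lemma~\ref{lem:round} below.

\subsection{Quantized trajectories}
The \emph{quantized trajectory} of a schedule $\sigma$ from $Q_0=P$ and its cost are
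\[
Q_{t+1}=\Theta(f(Q_t,S_t)),\quad \bar J^\sigma(P)=\sum_{t\ge0}\beta^tc(Q_t,S_t).
\]
Let $\Sigma(P)$ be the set of schedules whose quantized trajectory stays in $\Sg$, and put $\bar J^*(P)=\inf_{\sigma\in\Sigma(P)}\bar J^\sigma(P)$.

\section{Analysis of modified value iteration}

Put $\delta=\tfrac32\epsilon n$.

\begin{lemma}\label{lem:round}
For $P\succeq0$, we have $P\preceq\Theta(P)\preceq P+\delta I$.
\end{lemma}
\begin{proof}
The symmetric matrix $\Theta(P)-P-\epsilon nI$ has entries of modulus at most $\epsilon/2$. Its eigenvalues therefore lie in $[-\epsilon n/2,\epsilon n/2]$.
\end{proof}

\subsection{Convergence of value iteration}
The following is standard discounted dynamic programming \cite{bertsekas}. It also shows that $J^*$ and $\bar J^*$ are the functions so named in \cite{htt}.

\begin{proposition}\label{prop:dp}
Under Assumption~\ref{as:feasible}, $J^*$ and $\bar J^*$ are the unique bounded fixed points of $T$ and $\bar T$. Moreover, $\bar T^kJ_0\to\bar J^*$ uniformly for every bounded $J_0$.
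\end{proposition}
\begin{proof}
The stage cost is bounded, and each minimum is over a nonempty finite set that does not depend on $J$. Hence each operator is a $\beta$-contraction of the bounded functions on $\Sg$, and its iterates converge to a unique fixed point $J$. Along any trajectory $(X_t)$ of the corresponding dynamics that stays in $\Sg$,
\[
J(X_0)\le\sum\nolimits_{t<k}\beta^tc(X_t,S_t)+\beta^kJ(X_k),
\]
with equality if every $S_t$ attains the minimum. Let $k\to\infty$.
\end{proof}

\subsection{Comparison of trajectories}

\begin{lemma}\label{lem:compare}
Let $\rho=1+\kappa\delta$. The exact and quantized trajectories of any schedule from any $P\succeq0$ satisfy
\[
P_t\preceq Q_t\preceq\rho P_t+\delta I\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
Both inequalities hold for $t=0$. Assume them for $t$. Then $P_{t+1}\preceq f(Q_t,S_t)\preceq Q_{t+1}$ by monotonicity and Lemma~\ref{lem:round}. Write $M=AP_tA^\top+W$ and $N=N_{S_t}$. By \eqref{eq:kappa},
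\[
AQ_tA^\top+W\preceq\rho AP_tA^\top+\delta AA^\top+W\preceq\rho M.
\]
Since $\rho\ge1$, it follows that
\begin{align*}
f(Q_t,S_t)&\preceq(\rho^{-1}M^{-1}+N)^{-1}\\
&=\rho(M^{-1}+\rho N)^{-1}\preceq\rho P_{t+1}.
\end{align*}
Applying $\Theta$ adds at most $\delta I$.
\end{proof}

\subsection{Main results}
Two further conditions appear in parts of the theorem. We call the trace bound \emph{slack} if
\[
J^*(P)=\inf\nolimits_{\sigma\in\Sigma(P)}J^\sigma(P)\quad\text{for all }P\in\Sg,
\]
that is, if the exact optimum does not need the schedules that rounding makes infeasible. This holds, for instance, when $\Theta(f(P,S))\in\Sg$ for all $P\in\Sg$ and all $S$.

We call $f$ \emph{trace nonexpansive} if
\begin{equation}\label{eq:nonexp}
\Tr\big(f(Q,S)-f(P,S)\big)\le\Tr(Q-P)
\end{equation}
for all $S$ and all $0\preceq P\preceq Q$. This is the property that \cite[Lem.~4]{htt} claims for every Schur stable $A$. It does hold if $A=0$. It also holds if $n=1$ and $|A|\le1$, since then $\partial f/\partial P\le A^2$.

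\begin{theorem}\label{thm:main}
Let $W\succ0$ and let Assumption~\ref{as:feasible} hold. Let $\bar J_k=\bar T^kJ_0$ with $J_0$ bounded. Then $J^*\le\bar J^*$, and the following hold.
\begin{itemize}
\item[(i)] If $r\ge0$ and $r+\delta(n+\kappa r)\le\gamma$, then
\[
\bar J^*\le J_r^*+\frac{\beta\delta(n+\kappa r)}{1-\beta}.
\]
\item[(ii)] If the trace bound is slack, then
\[
\lim_{k\to\infty}\|J^*-\bar J_k\|_\infty\le\frac{\beta\delta(n+\kappa\gamma)}{1-\beta}.
\]
\item[(iii)] If the trace bound is slack and \eqref{eq:nonexp} holds, then
\[
\lim_{k\to\infty}\|J^*-\bar J_k\|_\infty\le\frac{\beta\delta n}{(1-\beta)^2}\le\frac{2\epsilon n^2}{(1-\beta)^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:dp}, the limits equal $\|J^*-\bar J^*\|_\infty$. Fix $P\in\Sg$ and a schedule $\sigma$, and put $e_t=\Tr(Q_t-P_t)$. Then $e_0=0$ and
\begin{equation}\label{eq:sum}
\bar J^\sigma(P)=J^\sigma(P)+\sum\nolimits_{t\ge1}\beta^te_t.
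\end{equation}
Taking traces in Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:et}
0\le e_t\le\delta\big(n+\kappa\Tr(P_t)\big).
\end{equation}
Every $\sigma\in\Sigma(P)$ therefore has $\Tr(P_t)\le\gamma$ for all $t$ and $J^\sigma(P)\le\bar J^\sigma(P)$. Hence $J^*\le\bar J^*$.

(i): Suppose $\Tr(P_t)\le r$ for all $t\ge1$. Then $e_t\le\delta(n+\kappa r)$, so $\sigma\in\Sigma(P)$. Insert this bound in \eqref{eq:sum} and take the infimum over such $\sigma$.

(ii): For $\sigma\in\Sigma(P)$, \eqref{eq:et} gives $e_t\le\delta(n+\kappa\gamma)$. Take the infimum of \eqref{eq:sum} over $\Sigma(P)$.

(iii): By \eqref{eq:nonexp} and Lemma~\ref{lem:round}, $e_{t+1}\le e_t+\delta n$, so $e_t\le t\delta n$. Conclude as in (ii), using $\sum_t t\beta^t=\beta/(1-\beta)^2$.
\end{proof}

\begin{remark}
For a slack trace bound, part (ii) also gives \eqref{eq:claim}, without \eqref{eq:nonexp}, whenever $3\beta(1-\beta)(n+\kappa\gamma)\le4n$. For fixed $A$, $W$ and $\gamma$, this inequality holds for all $\beta$ close enough to $1$.
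\end{remark}

\begin{remark}\label{rem:free}
Suppose the trace constraint is dropped from both problems, so that $\bar T$ acts on functions of all $P\succeq0$. Then the bound in (iii) holds under \eqref{eq:nonexp} alone. Indeed, all schedules are now allowed, and the estimate $0\le e_t\le t\delta n$ is unchanged. Also, \eqref{eq:nonexp} with $P=0$ gives $\Tr(Q_t)\le\gamma+t(\Tr(W)+\delta n)$ for $Q_0\in\Sg$. The tails of the costs are thus uniformly small, and $\bar J_k\to\bar J^*$ uniformly on $\Sg$.
\end{remark}

It remains to extract a policy. The one in \cite{htt} can cost more than $\bar J^*$ (Example~\ref{ex:policy}), so we modify it. For $P\in\Sg$, let
\[
U(P)=\min_{S,\;Q\in\mathbb M(\gamma):\;Q\succeq f(P,S)}\{c(P,S)+\beta\bar J^*(Q)\}.
\]
Let $\pi(P)$ be the set $S$ in a minimizing pair, with ties broken in a fixed order, and let $J^\pi$ be the exact cost of $\pi$.

\begin{theorem}\label{thm:policy}
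Let $W\succ0$ and let Assumption~\ref{as:feasible} hold. Then $\pi$ leaves $\Sg$ invariant, and $J^*\le J^\pi\le\bar J^*$ on $\Sg$.
\end{theorem}
\begin{proof}
The choices $Q=\Theta(f(P,S))$ show that $U$ is defined and $U\le\bar J^*$. Decreasing $P$ keeps every pair $(S,Q)$ eligible and does not raise its cost, so $U$ is order preserving. Let $(S,Q)$ be the chosen pair at $P$, and let $P'=f(P,S)\preceq Q$. Then $P'\in\Sg$, which gives invariance and $J^*\le J^\pi$. Also $U(P')\le U(Q)\le\bar J^*(Q)$, so
\[
c(P,S)+\beta U(P')\le U(P).
\]
Iterating and using $U\ge0$ gives $J^\pi\le U\le\bar J^*$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

In each example $A$ is Schur stable. The first shows that \eqref{eq:claim} can fail even when the trace constraint plays no role.

\begin{example}\label{ex:gain}
Take $n=2$, $m=1$, $g\equiv0$, $\gamma=2$, $0<\epsilon\le1/20$, $V=1$ and
\[
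A=\diag(0,\tfrac12),\quad W=\diag(1,\tfrac\epsilon4),\quad C=\big[\,1\;\;\tfrac{2}{\sqrt\epsilon}\,\big].
\]
Let $p$ be the $(2,2)$ entry of $P$. Then
\begin{equation}\label{eq:exM}
f(P,\{1\})\preceq f(P,\emptyset)=M:=\diag\big(1,\tfrac{p+\epsilon}{4}\big).
\end{equation}
For $\Tr(P)\le2$ we have $\Tr(M)+8\epsilon\le\frac32+\frac{33}{4}\epsilon\le2$. So \eqref{eq:intended} holds for every $S$, and the trace bound is slack. The formula $f(P,\{1\})=M-MC^\top(CMC^\top+1)^{-1}CM$ gives
\begin{equation}\label{eq:ex11}
f(P,\{1\})_{11}=1-\frac{1}{3+p/\epsilon}.
\end{equation}

Let $(P_t)$ be the exact trajectory from $0$ with the sensor always on. By \eqref{eq:exM} and induction, $(P_t)_{22}\le\epsilon/3$. Hence $(P_t)_{11}\le7/10$ by \eqref{eq:ex11}.

Let $(Q_t)$ be the quantized trajectory from $0$ under any schedule. By \eqref{eq:exM}, monotonicity and Lemma~\ref{lem:round}, $Q_t\succeq P_t$. The definition of $\Theta$ gives $(Q_t)_{22}\ge2\epsilon$ for $t\ge1$, so $(Q_t)_{11}\ge4/5$ for $t\ge2$. Thus $\Tr(Q_t-P_t)\ge1/10$ for $t\ge2$, and
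\[
\bar J^*(0)-J^*(0)\ge\frac{\beta^2}{10(1-\beta)}.
\]
For every $\beta\in(0,1)$, this contradicts \eqref{eq:claim} once $\epsilon$ is small. For $\beta=1/2$ and $\epsilon=10^{-3}$, the gap is at least $0.05$, while \eqref{eq:claim} allows $0.032$.

Here $\kappa=1/\epsilon$, and Theorem~\ref{thm:main}(ii) bounds the gap by $7\beta/(1-\beta)$. On this family it is sharp up to a factor $70/\beta$.
\end{example}

The second example shows that slackness cannot be omitted from (ii) or (iii). It satisfies the hypotheses of \cite{htt} exactly as printed.

\begin{example}\label{ex:boundary}
Take $n=m=1$, $A=0$, $W=C=V=\gamma=1$, $\epsilon=1/4$, $g(\emptyset)=0$ and $g(\{1\})=G$. Then $f(P,\emptyset)=1$ and $f(P,\{1\})=1/2$. So \eqref{eq:nonexp} holds, and \eqref{eq:literal} holds with $S=\{1\}$. Never sensing is feasible, whence $J^*\le1/(1-\beta)$. But $\Theta(1)=5/4>\gamma$, so the mesh problem must sense at every step, and $\bar J^*\ge G/(1-\beta)$. The gap is unbounded as $G\to\infty$.
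\end{example}

The last example concerns \cite[Thm.~2]{htt}. That theorem asserts $J^{\pi'}\le\bar J^*$ for the policy $\pi'$ that minimizes $c(P,S)+\beta\bar J^*(f(P,S))$. Its proof equates $T\bar J_k$ with $\bar T\bar J_k$, and the assertion fails under \eqref{eq:intended}.

\begin{example}\label{ex:policy}
Let $u=(1,1)^\top$ and $v=(1,-1)^\top$. Take $A=uv^\top$, $W=I/5$, $\epsilon=1$, $\gamma=12$ and $\beta=1/2$. Sensors $1$ and $2$ have rows $v^\top$ and $u^\top$, with $V=\frac25I$. Fix $G>24$, and let $g(\emptyset)=0$, $g(\{1\})=G$, and $g(S)=8G$ if $2\in S$. Since $f(P,\{1,2\})\preceq I/5$, \eqref{eq:intended} holds.

Write $[a,b]$ for the $2\times2$ matrix with diagonal entries $a$ and off-diagonal entries $b$. With $x=v^\top Pv$,
\begin{align*}
f(P,\emptyset)&=[x+0.2,\;x],\\
f(P,\{1\})&=[x+0.15,\;x+0.05].
\end{align*}
Start from $0$ or from $f(0,\{1\})=[0.15,0.05]$, and never sense. The quantized trajectory continues $[2,0],[6,4],[6,4],\ldots$, which is feasible. So $\bar J^*\le24$ at both points.

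Now start from $f(0,\emptyset)=[0.2,0]$. Both $\emptyset$ and $\{1\}$ lead to the mesh point $[3,0]$, from which both violate the trace bound. Sensor $2$ is thus needed within two steps, and $\bar J^*(f(0,\emptyset))\ge4G$.

At $P=0$, the quantity minimized by $\pi'$ is therefore at most $G+12$ for $S=\{1\}$ and at least $2G$ for every other $S$. Hence $\pi'(0)=\{1\}$, and $J^{\pi'}(0)\ge G>24\ge\bar J^*(0)$.
\end{example}

\section{Conclusion and Future Work}

The bound \eqref{eq:claim} is false in general. For positive definite process noise and a feasible mesh problem, one comparison of trajectories gives an error of order $\epsilon/(1-\beta)$ relative to the problem with a tightened trace bound. The same comparison gives \eqref{eq:claim} when the trace bound is slack and $f$ is trace nonexpansive. Theorem~\ref{thm:main} uses the quantizer only through Lemma~\ref{lem:round}, so it would be useful to find smaller meshes that satisfy the same two inequalities.

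\appendix

\subsection{Readings of the original statement}

Suppose that every $P\in\Sg$ admits an $S$ satisfying \eqref{eq:literal}. There are finitely many pairs consisting of a subset $S$ and a mesh point. Each pair determines $APA^\top$, because
\[
(APA^\top+W)^{-1}=f(P,S)^{-1}-N_S.
\]
Taking $P=sI$ with $0\le s\le\gamma/n$, we see that $sAA^\top$ takes only finitely many values. Hence $A=0$.

One may read \cite[Thm.~1]{htt} with either \eqref{eq:literal} or \eqref{eq:intended}. One may also enforce the trace constraint, as the problem statement there does, or ignore it, as its lemmas stated for all $P\succeq0$ do. The results above settle all four readings.
\begin{itemize}
\item With the constraint, the statement is false under either hypothesis, by Example~\ref{ex:boundary}.
\item Without the constraint and under \eqref{eq:intended}, it is false by Example~\ref{ex:gain}.
\item Without the constraint and under \eqref{eq:literal}, it is true. In this case $A=0$, so \eqref{eq:nonexp} holds and Remark~\ref{rem:free} applies.
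\end{itemize}

\end{document}
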